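\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\veps}{\varepsilon}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
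\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of the Private Low-Rank Covariance Bound \\ via Products of Independent Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the differentially private (DP) covariance estimator of Koskela, Kulkarni and Raninen, which computes a basis with a noisy power method and then releases the covariance in that basis. The existing proof of its error bound rests on the convergence theory of Hardt and Price, and so needs a nonlinear recursion for principal angles, two separate conditions on the noise, and a sharp estimate of a smallest singular value. We give a short proof that needs none of these. With Gaussian noise, the iteration is a product of matrices that are independent of the starting point, and one inequality, used at two rates, controls the whole product. We obtain the theorem at full strength and with explicit constants. The subspace term also becomes smaller by a factor equal to the target rank.
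\end{abstract}

\section{Introduction}

A rank-$k$ approximation of a $p\times p$ covariance matrix can be computed from a few products of the matrix with $p\times k$ blocks. This suits federated learning, since each product is a sum over the clients and can be privatized with Gaussian noise. \citet{koskela2026} build a DP covariance estimator in this way and use it to precondition gradient descent. Their main result on the estimator (their Theorem~6) gives its privacy guarantee and bounds its error in spectral norm. The hard part is to show that the noisy iteration finds the leading eigenspace from a random start, and for this they cite \citet{hardt2014}. We prove the whole theorem, including that part, directly. The only random matrix results we cite are textbook upper bounds on the norms of Gaussian matrices.

\para{Related Work on the noisy power method.}
\citet{hardt2014} follow the tangent of the largest principal angle between the iterate and the leading eigenspace. They prove a nonlinear one-step bound, valid when the noise inside that eigenspace is small compared to the current cosine (their Lemma~2.3). An induction shows that this condition persists (Theorem~2.4), and the Rudelson--Vershynin bound on the smallest singular value controls the initial angle (Lemma~2.5). The last estimate must have the sharp order, because any loss in it reduces the admissible noise. \citet[Theorem~C.4]{koskela2026} then check the two noise conditions, which costs a factor $k$. \citet{balcan2016} improve the dependence on the gap for blocks of more than $k$ vectors, again with a recursion and two noise conditions. These analyses allow adversarial noise. Ours does not, but the noise in the theorem is Gaussian. More recently, \citet{ene2026} gave a martingale analysis for $k=1$ and a randomly chosen iterate, and \citet{le2026} analyzed a rank-$k$ variant that is warm-started from a noisy copy of the full covariance.

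\para{Related Work on products of matrices.}
The ideas we combine have known sources. \citet{jain2016} analyze Oja's algorithm as a single power step with a product of random matrices, and \citet{huang2021} treat rank $k$ using concentration for such products. Regarding Gaussian privacy noise as a random matrix acting on the iterate is how \citet{liu2022} reduce private PCA with $k=1$ to Oja's algorithm \citep[see also][]{gu2026}. Our Lemma~\ref{lem:start} is a crude form of the usual estimate for a Gaussian starting block \citep{halko2011}, proved with the familiar column-distance identity \citep[see, e.g.,][]{tao2010}. Indefinite Lyapunov functions and invariant cones, as in our Lemma~\ref{lem:product}, are classical tools for separating growth rates \citep{coppel1978,bochi2009}. The privacy computation is the standard one behind concentrated DP \citep{bun2016}. Our contribution is the short rank-$k$ argument built from these ideas.

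\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A simpler proof.} The angle recursion and its induction are replaced by the inequality $\varphi(\bA\bx)\ge\theta\varphi(\bx)$ for a difference of two seminorms $\varphi$. It holds for every vector, so no condition has to be maintained along the iteration, and one norm bound on the noise suffices. The quality of the random start enters only through a logarithm, so a union bound replaces the sharp singular value estimate.

\item \textbf{A stronger bound.} The factor $k$ disappears from the subspace term. When the noise is below a fixed fraction of the spectral gap, so does the factor $\lambda_1/(\lambda_k-\lambda_{k+1})$.
\end{itemize}

\section{The Problem} \label{sec:problem}

Let $\bX\in\mathbb{R}^{p\times n}$ have columns of Euclidean norm at most $C$, and let $\bK=\bX\bX^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$. We fix a rank $1\le k<p$ with a positive gap
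$$
g:=\lambda_k-\lambda_{k+1}.
$$
Let the columns of $\bU_k$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, and put
$$
\bPi=\bU_k\bU_k^\top,\qquad \bx_+=\bPi\bx,\qquad \bx_-=\bx-\bPi\bx .
$$
We write $\norm{\cdot}$ for the Euclidean and spectral norms and $s_k(\cdot)$ for the $k$th largest singular value. A matrix is \emph{standard Gaussian} if its entries are i.i.d.\ $\mathcal{N}(0,1)$. The estimator has noise scales $\sigma_1,\sigma_2>0$, and all of its random draws are independent.

\para{First Stage.} Draw standard Gaussian $\bOm,\bZ_1,\dots,\bZ_T\in\mathbb{R}^{p\times k}$. With $\mathrm{orth}(\cdot)$ denoting the orthonormal factor of the reduced QR decomposition, set
\begin{equation}\label{eq:iteration}
\bV_0=\mathrm{orth}(\bOm),\qquad
\bV_t=\mathrm{orth}(\bK\bV_{t-1}+\sigma_1\bZ_t),\quad t=1,\dots,T .
\end{equation}

\para{Second Stage.} Draw a symmetric $\bE\in\mathbb{R}^{k\times k}$ with i.i.d.\ $\mathcal{N}(0,1)$ entries on and above the diagonal, and release $\bV_T$ together with
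$$
\wt{\bY}=\bV_T^\top\bK\bV_T+\sigma_2\bE .
$$

The quantity to be bounded is $\mathrm{Err}_k:=\bK-\bV_T\wt{\bY}\bV_T^\top$. In the federated implementation the messages of the clients add up to the matrices above, so the division of the data among clients plays no role here.

\section{Preliminaries of Differential Privacy}

Two data matrices are neighbors if they differ by the addition or removal of one column.

\begin{defn}[\citealp{dwork2006}]
A mechanism $\mathcal{M}$ is $(\veps,\delta)$-DP if
$\mathbb{P}(\mathcal{M}(\bX)\in S)\le e^{\veps}\,\mathbb{P}(\mathcal{M}(\bX')\in S)+\delta$
for all neighbors $\bX,\bX'$ and all measurable $S$.
\end{defn}

If the two outputs have densities $f$ and $f'$, the \emph{privacy loss} is $\log(f/f')$ evaluated at $\mathcal{M}(\bX)$. For $(\veps,\delta)$-DP it suffices that the loss exceeds $\veps$ with probability at most $\delta$, as one sees by splitting $S$ according to whether $f\le e^{\veps}f'$. Any function of an $(\veps,\delta)$-DP output is again $(\veps,\delta)$-DP.

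\section{Analysis of the DP-PCA Estimator}

\subsection{The DP Power Method as a Matrix Product} \label{sec:product}

For the error analysis we may generate the noise in any way that gives it the right law. Take standard Gaussian $\bH_1,\dots,\bH_T\in\mathbb{R}^{p\times p}$, independent of each other and of $(\bOm,\bE)$, and run \eqref{eq:iteration} with
$$
\bZ_t:=\bH_t\bV_{t-1}.
$$
Given $\bOm,\bH_1,\dots,\bH_{t-1}$, the matrix $\bV_{t-1}$ is fixed and has orthonormal columns, so $\bZ_t$ is standard Gaussian. Hence $\bOm,\bZ_1,\dots,\bZ_T,\bE$ have the required joint law. Now $\bV_t=\mathrm{orth}(\bA_t\bV_{t-1})$, where $\bA_t:=\bK+\sigma_1\bH_t$ is almost surely invertible, and therefore
\begin{equation}\label{eq:product}
\ran(\bV_t)=\bA_t\cdots\bA_1\,\ran(\bOm),
\qquad \bA_1,\dots,\bA_T \text{ independent of } \bOm .
\end{equation}
The independence is what makes the proof short. We can fix all the $\bA_t$ first and draw the start afterwards, so the small initial overlap with $\bU_k$ never has to be protected from the noise.

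\subsection{Error Bound for Covariance Estimation}

The following is Theorem~6 of \citet{koskela2026}, with explicit constants and a smaller $\zeta$.

\begin{thm}\label{thm:main}
The estimator of Section~\ref{sec:problem} has the following properties.
\begin{enumerate}
\item[(i)] Suppose that $0<\veps_i\le2\log(1/\delta_i)$ for $i=1,2$, and that
$$
\sigma_1=\veps_1^{-1}C^2\sqrt{4T\log(1/\delta_1)},\qquad
\sigma_2=\veps_2^{-1}C^2\sqrt{4\log(1/\delta_2)} .
$$
Then $(\bV_T,\wt{\bY})$ is $(\veps_1+\veps_2,\delta_1+\delta_2)$-DP.

\item[(ii)] Let $\sigma_1,\sigma_2>0$, $\tau\ge1$, $\nu,\rho\in(0,1)$ and $T\ge L:=1+3(\lambda_k/g)\log(36\tau p^2)$. Put
$$
\eta:=\sigma_1\bigl(2\sqrt{p}+\sqrt{2\log(T/\nu)}\bigr),\qquad
\zeta:=\min\{1,72\eta/g\},\qquad
p_0:=\tau^{-1}+e^{-p/2}.
$$
With probability at least $1-\nu-\rho-p_0$,
\begin{equation}\label{eq:main}
\norm{\mathrm{Err}_k}\le\sqrt2\,(\lambda_{k+1}+\lambda_1\zeta)
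+\sigma_2\bigl(2\sqrt{k}+2\sqrt{\log(2/\rho)}\bigr).
\end{equation}
If $\zeta<1$, then $\sqrt2\,(\lambda_{k+1}+\lambda_1\zeta)$ can be replaced by $\frac75\lambda_{k+1}+\frac{12}{5}\eta$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. For part (ii), the product in \eqref{eq:product} stretches $k$ directions at rate at least $\lambda_k-g/3$. The amount by which any image leaves a narrow cone around $\ran(\bU_k)$ grows at rate at most $\lambda_{k+1}+g/3$. After $T-1$ steps the iterate is therefore within a constant angle of $\bU_k$, and the last step turns this into \eqref{eq:main}.

\begin{remark}[Comparison with the original statement]
For constant $\tau$, the original theorem asserts \eqref{eq:main} with $L=O((\lambda_k/g)\log p)$, $p_0=\tau^{-\Omega(1)}+e^{-\Omega(p)}$ and
$$
\zeta=\min\Bigl\{1,\;O\bigl(k\,\sigma_1\sqrt{p}\,(1+\sqrt{\log(T/\nu)})/g\bigr)\Bigr\}.
$$
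Theorem~\ref{thm:main} implies this, even without the factor $k$, because $\eta\le2\sigma_1\sqrt p\,(1+\sqrt{\log(T/\nu)})$. The auxiliary Theorem~C.4 used in the original proof has an iteration count that grows like $\log(1/\sigma_1)$ as $\sigma_1\to0$. Our $L$ does not depend on the noise.
\end{remark}

The other theorem in the main text of \citet{koskela2026}, a utility bound for preconditioned gradient descent, is independent of Theorem~\ref{thm:main}. For completeness, Appendix~\ref{app:gd} derives it from a scalar recursion.

\section{Conclusions}

We proved the privacy and error guarantees of the two-stage DP covariance estimator without the general theory of the noisy power method. Making the noise matrices independent of the start removes the condition on the projected noise, and with it both the delicate part of the earlier argument and the factor $k$ in the bound. The reduction relies on the rotation invariance of the noise. It does not apply as it stands to the discretized noise used in implementations of secure aggregation.

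\appendix
\numberwithin{thm}{section}

\section{Proof of Theorem~\ref{thm:main}} \label{app:main}

\subsection{Auxiliary Results}

We use two standard tail bounds \citep[Theorems~II.13 and~II.11]{davidson2001}. For a standard Gaussian $\bG\in\mathbb{R}^{m\times r}$, the symmetric matrix $\bE$ of Section~\ref{sec:problem}, and $s\ge0$,\footnote{The second bound is usually stated with variance $2$ on the diagonal, where the largest eigenvalue has mean at most $2\sqrt k$. That matrix is $\bE$ plus an independent centered diagonal, so $\mathbb{E}\lambda_{\max}(\pm\bE)\le2\sqrt k$ by Jensen's inequality. The tail follows by Gaussian concentration, as $\lambda_{\max}$ is $\sqrt2$-Lipschitz in the upper-triangular entries.}
\begin{equation}\label{eq:tails}
\mathbb{P}\bigl(\norm{\bG}>\sqrt m+\sqrt r+s\bigr)\le e^{-s^2/2},
\qquad
\mathbb{P}\bigl(\norm{\bE}>2\sqrt k+s\bigr)\le2e^{-s^2/4}.
\end{equation}

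The first lemma is deterministic. Put $\alpha:=\lambda_k-g/3$ and $\beta:=\lambda_{k+1}+g/3$.

\begin{lem}\label{lem:product}
Let $\bM=\bA_t\cdots\bA_1$, where $\norm{\bA_j-\bK}\le\eta$ for all $j$ and $a:=6\eta/g\in(0,1]$. Then
$$
s_k(\bM)\ge\alpha^t
\qquad\text{and}\qquad
\norm{(\bM\bx)_-}\le a\norm{\bM\bx}+\beta^t\norm{\bx}\quad\text{for all }\bx\in\mathbb{R}^p .
$$
\end{lem}

\begin{proof}
Let $\varphi(\bx):=a\norm{\bx_+}-\norm{\bx_-}$. For $\theta\in\{\alpha,\beta\}$ and every $\bx$,
$$
\varphi(\bK\bx)-\theta\varphi(\bx)
\;\ge\; a(\lambda_k-\theta)\norm{\bx_+}+(\theta-\lambda_{k+1})\norm{\bx_-}
\;\ge\;\frac{ag}{3}\norm{\bx}\;=\;2\eta\norm{\bx}.
$$
Since $\varphi$ is $2$-Lipschitz, $\varphi(\bA_j\bx)\ge\theta\varphi(\bx)$, and since $\theta>0$, it follows that $\varphi(\bM\bx)\ge\theta^t\varphi(\bx)$. With $\theta=\alpha$, this gives $a\norm{\bM\bx}\ge a\alpha^t\norm{\bx}$ on the $k$-dimensional space $\ran(\bU_k)$, which implies the first claim. With $\theta=\beta$, it gives $\varphi(\bM\bx)\ge-\beta^t\norm{\bx}$, which implies the second.
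\end{proof}

The second lemma says that a random start loses at most a polynomial factor in growth.

\begin{lem}\label{lem:start}
Let $\bM\in\mathbb{R}^{p\times p}$ be fixed and let $\bOm\in\mathbb{R}^{p\times k}$ be standard Gaussian. With probability at least $1-\tau^{-1}-e^{-p/2}$,
$$
s_k(\bM)\,\norm{\bx}\le3\tau p^2\,\norm{\bM\bx}\qquad\text{for all }\bx\in\ran(\bOm).
$$
\end{lem}

\begin{proof}
Let $\bW\in\mathbb{R}^{p\times k}$ hold $k$ leading right singular vectors of $\bM$, so that $s_k(\bM)\norm{\bW^\top\bx}\le\norm{\bM\bx}$. The $k\times k$ matrix $\bGa=\bW^\top\bOm$ is standard Gaussian. The $i$th row of $\bGa^{-1}$ has norm $1/r_i$, where $r_i$ is the distance from the $i$th column of $\bGa$ to the span of the others. Each $r_i$ is distributed as $|\mathcal{N}(0,1)|$, so $\mathbb{P}(r_i<1/(\tau k))\le1/(\tau k)$. Hence $\norm{\bGa^{-1}}\le\norm{\bGa^{-1}}_F\le\tau k^{3/2}$ except with probability $\tau^{-1}$. By \eqref{eq:tails}, $\norm{\bOm}\le3\sqrt p$ except with probability $e^{-p/2}$. When both bounds hold, every $\bx\in\ran(\bOm)$ satisfies
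$\norm{\bx}=\norm{\bOm\bGa^{-1}\bW^\top\bx}\le3\tau p^2\norm{\bW^\top\bx}$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{(i)} Fix $\bOm$, which does not depend on the data. The release is a function of $T+1$ messages: the matrices $\bK\bV_{t-1}+\sigma_1\bZ_t$ and the upper triangle of $\wt{\bY}$. Given the earlier messages, each is a spherical Gaussian. Adding or removing a column $\bx$ moves its mean by at most $\norm{\bx\bx^\top}_F\le C^2$, because the $\bV_t$ have orthonormal columns. Let $\bd_j$ be this shift for message $j$, divided by the noise scale, and let $\bz_j$ be the standardized noise, both written as vectors. The privacy loss is $\sum_j(\langle\bd_j,\bz_j\rangle+\frac12\norm{\bd_j}^2)$, and with $\ell_i:=\log(1/\delta_i)$,
$$
\sum\nolimits_j\norm{\bd_j}^2\le\mu^2:=\frac{TC^4}{\sigma_1^2}+\frac{C^4}{\sigma_2^2}
=\frac{\veps_1^2}{4\ell_1}+\frac{\veps_2^2}{4\ell_2}.
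$$
Each $\bd_j$ is determined by the earlier messages, so $\mathbb{E}\exp(s\sum_j\langle\bd_j,\bz_j\rangle)\le e^{s^2\mu^2/2}$ for all $s$. Let $\ell=\min\{\ell_1,\ell_2\}$. By Chernoff's bound, except with probability $e^{-\ell}\le\delta_1+\delta_2$, the loss is at most
$$
\mu\sqrt{2\ell}+\frac{\mu^2}{2}\le\Bigl(\frac1{\sqrt2}+\frac14\Bigr)(\veps_1+\veps_2)\le\veps_1+\veps_2 ,
$$
where we used $\mu\le\sum_i\veps_i/(2\sqrt{\ell_i})$ and $\veps_i\le2\ell_i$.

\medskip
\emph{(ii)} Let $\bP=\bV_T\bV_T^\top$ and $\bQ=\bI-\bP$. Then
$$
\norm{\mathrm{Err}_k}\le\norm{\bK-\bP\bK\bP}+\sigma_2\norm{\bE},
$$
and by \eqref{eq:tails}, $\norm{\bE}\le2\sqrt k+2\sqrt{\log(2/\rho)}$ except with probability $\rho$. The difference of two positive semidefinite matrices has norm at most the larger of their norms. Thus $\norm{\bK-\bP\bK\bP}\le\lambda_1$, which settles the case $\zeta=1$ for every $T$. Assume from now on that $\zeta<1$, so that $a=6\eta/g<1/12$.

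\emph{The first $T-1$ steps.} Generate the noise as in Section~\ref{sec:product}, and let $\bM=\bA_{T-1}\cdots\bA_1$. By \eqref{eq:tails}, $\norm{\bA_t-\bK}\le\eta$ for all $t\le T$ except with probability $\nu$. Since $\bM$ is independent of $\bOm$, the conclusion of Lemma~\ref{lem:start} holds except with probability $p_0$. We work on these two events. By \eqref{eq:product}, every $\by\in\ran(\bV_{T-1})$ equals $\bM\bx$ for some $\bx\in\ran(\bOm)$, and the two lemmas give
\begin{equation}\label{eq:angle}
\norm{\by_-}\le a\norm{\by}+\beta^{T-1}\norm{\bx}
\le\bigl(a+3\tau p^2(\beta/\alpha)^{T-1}\bigr)\norm{\by}\le\tfrac16\norm{\by}.
\end{equation}
The last inequality uses $\beta/\alpha=1-g/(3\alpha)\le e^{-g/(3\lambda_k)}$ and $T\ge L$.

\emph{The last step.} Split $\bK=\bK_++\bK_-$ with $\bK_+=\bK\bPi$, so that $\bK_-$ is positive semidefinite with norm $\lambda_{k+1}$. By \eqref{eq:angle}, $\norm{\bK_-\bV_{T-1}}\le\lambda_{k+1}/6$. Also $\norm{\by_+}\ge\frac56\norm{\by}$ on $\ran(\bV_{T-1})$, so the square matrix $\bB=\bU_k^\top\bV_{T-1}$ is invertible with $\norm{\bB^{-1}}\le6/5$. The definition of $\bV_T$ gives $\bQ\bA_T\bV_{T-1}=\mathbf{0}$, that is,
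$$
\bQ\bK\bU_k\bB=-\bQ\bK_-\bV_{T-1}-\bQ(\bA_T-\bK)\bV_{T-1}.
$$
Hence $\norm{\bQ\bK_+}=\norm{\bQ\bK\bU_k}\le\frac65(\lambda_{k+1}/6+\eta)$. Finally,
$$
\bK-\bP\bK\bP=(\bK_--\bP\bK_-\bP)+\bQ\bK_++\bP\bK_+\bQ ,
$$
where the bracket is again a difference of positive semidefinite matrices. Therefore
$$
\norm{\bK-\bP\bK\bP}\le\lambda_{k+1}+2\norm{\bQ\bK_+}
\le\tfrac75\lambda_{k+1}+\tfrac{12}5\eta\le\sqrt2\,(\lambda_{k+1}+\lambda_1\zeta),
$$
since $7/5<\sqrt2$ and $\eta=g\zeta/72\le\lambda_1\zeta/72$. The failure probabilities add up to at most $\nu+\rho+p_0$.
\end{proof}

\section{Proof of the Utility Bound for Preconditioned DP-GD} \label{app:gd}

The following is Theorem~10 of \citet{koskela2026}. The proof is the standard simultaneous diagonalization, for which we claim no novelty.

\begin{thm}
Let $\mathcal{L}$ be a quadratic function with Hessian $\bC_\lambda\succ0$ and minimizer $\theta_*$, and let
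$$
\theta_{j+1}=\theta_j-h\,\bG^{-1}\bigl(\nabla\mathcal{L}(\theta_j)+\mathcal{E}_j\bigr),
$$
where the $\mathcal{E}_j$ are i.i.d.\ $\mathcal{N}(0,\sigma_g^2\bI)$ and independent of $\bG\succ0$. If the eigenvalues of $\bG^{-1}\bC_\lambda$ lie in $[m_-,m_+]$ and $0<h\le1/m_+$, then, conditionally on $\bG$,
$$
\mathbb{E}\,\mathcal{L}(\theta_T)-\mathcal{L}(\theta_*)
\le(1-hm_-)^{2T}\bigl(\mathcal{L}(\theta_0)-\mathcal{L}(\theta_*)\bigr)
+\frac{h\sigma_g^2}{2}\tr(\bG^{-1}).
$$
\end{thm}

\begin{proof}
Choose a $\bG$-orthonormal basis $(\bv_i)$ with $\bC_\lambda\bv_i=m_i\bG\bv_i$, so that $\bG^{-1}=\sum_i\bv_i\bv_i^\top$. If $\theta-\theta_*=\sum_iz_i\bv_i$, the excess loss is $\sum_im_iz_i^2/2$. One step maps $z_i$ to $q_iz_i-h\bv_i^\top\mathcal{E}_j$, where $q_i=1-hm_i\in[0,1)$. It therefore maps $e_i=\mathbb{E}\,m_iz_i^2/2$ to $q_i^2e_i+(1-q_i)c_i$, where $c_i=h\sigma_g^2\norm{\bv_i}^2/2$. As $(1-q_i)\sum_{j\ge0}q_i^{2j}\le1$, the $T$ steps together map $e_i$ to at most $q_i^{2T}e_i+c_i$. Summing over $i$ and using $q_i\le1-hm_-$ proves the claim.
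\end{proof}

\end{document}
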